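# On agent-independent feasibility certificates for the aggregate flexibility of uncertain fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios are needed to certify all the aggregate charging profiles that a fleet with uncertain constraints appears able to deliver. We first consider $N$ lossless vehicles over $n$ time slots. Although the sampled feasible set can have exponentially many facets, the distribution-free sample size is $\Theta((n\log n+\log(1/\beta))/\epsilon)$ for all $N\ge\log^2 n$, where $\epsilon$ is the violation level and $1-\beta$ the confidence. We then let each battery self-discharge at its own known rate. However small the rates are required to be, the worst-case sample size becomes $\Theta((n^2\log N+\log(1/\beta))/\epsilon)$ for $N\ge n^2$. An aggregate structure therefore does not by itself give agent-independent guarantees for a feasible set. For a fixed horizon, such guarantees exist if and only if the number of distinct self-discharge rates stays bounded.

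## 1. Introduction

### 1.1 Background

The scenario approach replaces an uncertain constraint by finitely many samples of it, and bounds the probability that the resulting decision violates a new sample. For the optimizer of a convex program, the sample size is governed by the number of decision variables [2].

Pantazis, Fele and Margellos [1] obtained two results of this kind for multi-agent programs. The first certifies the entire sampled feasible set, and so covers non-convex costs, inexact solvers and equilibria. It is *a posteriori* and deteriorates as agents are added. The second is *a priori* and agent independent. It concerns a single optimizer, when the uncertain cost depends only on the aggregate $\sigma(x)=\sum_i x_i$. Both are illustrated on electric vehicle charging.

### 1.2 The question addressed and main contributions

Can the entire feasible set of the charging problem in [1] be certified independently of the number of vehicles?

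If individual schedules are fixed in advance, it cannot (Section 4). An aggregator, however, commits only to the total profile $\sigma(x)$, and can divide it among the vehicles once their constraints are known. We therefore pose the question for the set of aggregate profiles, whose dimension does not grow with the fleet. Our contributions are the following.

1. For the lossless model of [1], we give an explicit, *a priori*, agent-independent certificate for this set. Its complexity is $n\log n$, with no factor $\log(1/\epsilon)$, and we prove that this order is optimal.
2. With arbitrarily small, unequal self-discharge rates, we prove that the worst-case complexity is of order $n^2\log N$.
3. For every fleet with $q\ge3$ distinct rates, the complexity lies between orders $n\log q$ and $n^2\log(nq)$. This characterizes agent independence.

| Object certified | Order of $\epsilon M$ for fixed $\beta$ | Result |
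|---|---|---|
| All individual schedules | $nN$, up to logarithms | [1, Thm. 2] |
| One optimizer, convex program in the aggregate | $n$ | [2], [1, Thm. 3] |
| A basic optimizer, two-stage linear program | $n^2N+n\log(1/\epsilon)$ | [6] |
| All aggregate profiles, lossless | $2^n$ | [4] |
| All aggregate profiles, lossless | $n^2\log(1/\epsilon)$ | [5] and a hyperplane count |
| **All aggregate profiles, lossless** | **$n\log n$, optimal** | **Thms. 2, 3** |
| **All aggregate profiles, unequal rates** | **$n^2\log N$, optimal** | **Thms. 2, 3** |

*Table 1. Sample sizes $M$, with earlier results specialized to the charging problem.*

The aggregate flexibility set of a lossless fleet is a generalized polymatroid. Mukhi, Loho and Abate [3] describe it exactly and observe that leakage destroys this structure. Our second contribution gives the statistical cost of that loss.

Dividing a profile after observing the uncertainty is a form of recourse. Feasibility under recourse was studied by Liu [4], Lam and Li [5], and Chen and Luedtke [6]. The bound in [4] is linear in the number of inequalities describing the feasible set. The bound in [5] uses the Vapnik–Chervonenkis dimension, for which the usual hyperplane count gives $O(n^2)$ in the lossless case. Borrowed proof ideas are credited where they are used.

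Section 2 derives the certificates and Section 3 the lower bounds. Section 4 evaluates the lossless certificate, and Section 5 concludes.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. There are $N$ vehicles and $n\ge2$ slots. For $y\in\mathbb R^n$ and $S\subseteq[n]$, let $y(S)=\sum_{t\in S}y_t$. The indicator vector of $S$ is $\mathbf 1_S$, and $e_t=\mathbf 1_{\{t\}}$. Vector inequalities are componentwise. Scenarios $\theta_1,\dots,\theta_M$ are drawn independently from an unknown law $\mathbb P$.

## 2. Certificates for all aggregate profiles

### 2.1 Setting

The admissible schedules of vehicle $i$ are

$$X_i(\theta)=\Big\{x_i\in[\underline x_i(\theta),\overline x_i(\theta)]:\ \sum_{t=1}^n\rho_i^{\,n-t}x_i^{(t)}\ge E_i(\theta)\Big\}.$$

The *retention factor* $\rho_i\in(0,1]$ is the fraction of charge kept from one slot to the next. The model of [1, Section 4.1] is the case $\rho_i\equiv1$. We denote by $q$ the number of distinct retention factors.

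**Assumption 1.** The factors $\rho_i$ are fixed. The vector $\theta$ collects the finite bounds $\underline x_i,\overline x_i$ and the levels $E_i$. Its law is arbitrary, subject to every $X_i(\theta)$ being non-empty.

A profile $y\in\mathbb R^n$ is *deliverable* under $\theta$ if it belongs to

$$Y_\theta=X_1(\theta)+\dots+X_N(\theta).$$

Let $Y_M=\bigcap_{j\le M}Y_{\theta_j}$. This set contains $\sigma(x)$ for every schedule $x$ that satisfies all the sampled constraints. Following Definition 1 of [1], put

$$V(y)=\mathbb P\{\theta:y\notin Y_\theta\},\qquad \mathbb V(Y_M)=\sup_{y\in Y_M}V(y),$$

with $\mathbb V(\emptyset)=0$.

**Definition 1.** For $\epsilon,\beta\in(0,1)$, the sample size $M^*(\rho)$ is the least $M$ such that $\mathbb P^M\{\mathbb V(Y_M)>\epsilon\}\le\beta$ for every law satisfying Assumption 1.

**Definition 2.** Given scenarios $\theta_1,\dots,\theta_m$, the *pattern* of $y$ is $I(y)=\{j:y\notin Y_{\theta_j}\}$. The scenarios are *shattered* if every subset of $[m]$ is a pattern.

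### 2.2 Constraints with fixed normals

In this subsection we consider any uncertain set of the form

$$Y_\theta=\{y\in\mathbb R^n:a^Ty\le b_a(\theta)\text{ for all }a\in\mathcal A\},\tag{1}$$

where $\mathcal A$ is finite and non-empty and the $b_a$ are measurable. Let $\kappa=|\mathcal A|$. If the normals are integer vectors with entries of modulus at most an integer $\Delta\ge1$, we may instead take $\kappa=2\Delta$.

**Proposition 1.** Any finite list of scenarios has at most $(\kappa k+1)^n$ patterns of size at most $k$.

*Proof.* First let $\kappa=|\mathcal A|$. For each $a$, sort the scenarios by $b_a$. If $|I(y)|\le k$, those with $a^Ty>b_a(\theta_j)$ form an initial segment of length at most $k$. So $I(y)$ is determined by membership of $y$ in at most $\kappa k$ fixed open halfspaces. There are at most $\sum_{i\le n}\binom{\kappa k}{i}\le(\kappa k+1)^n$ possible membership vectors.

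Now let $\kappa=2\Delta$. Choose a point $y^I$ for each pattern $I$ of size at most $k$. Increase all right-hand sides slightly, so that these points keep their patterns and every inequality they satisfy is strict. Define

$$g_j(y)=\max\Big\{0,\ \max_{a\in\mathcal A}\big(a^Ty-b_a(\theta_j)\big)\Big\},\qquad G=\sum_j g_j.$$

Let $\ell_j^I$ be an affine piece of $g_j$ that is active at $y^I$, and let $L^I=\sum_j\ell_j^I$. Then $L^I\le G$, with equality at $y^I$. Since $\ell_j^I=0$ for $j\notin I$, the gradient of $L^I$ is an integer point of $[-\Delta k,\Delta k]^n$. It suffices to show that this gradient determines $I$.

Suppose $L^I$ and $L^J$ have the same gradient. Both touch $G$ from below, so they coincide. Hence $L^I(y^J)=G(y^J)$, which forces $\ell_j^I(y^J)=g_j(y^J)$ for every $j$. An index $j\in I\setminus J$ would give $\ell_j^I(y^J)<0=g_j(y^J)$. Thus $I\subseteq J$, and by symmetry $I=J$. ∎

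The second count uses the familiar correspondence between the linear regions of a tropical polynomial and lattice points of its Newton polytope (see, e.g., [9]). Counting patterns by size is the idea of shallow cell complexity [8]. Neither count depends on the length of the list, so the classical double-sampling argument [7] loses no factor $\log(1/\epsilon)$.

**Theorem 1.** For constraints of the form (1),

$$\mathbb P^M\{\mathbb V(Y_M)>\epsilon\}\le\sum_{k\ge\lfloor\epsilon M\rfloor}(\kappa k+1)^n2^{-k}.\tag{2}$$

The right-hand side is at most $\beta$ whenever $M\ge\frac2\epsilon\big(n\log(2\kappa n)+\log\frac7\beta\big)$.

*Proof.* By Fatou's lemma the set $\{V>\epsilon\}$ is open, so the event that $Y_M$ meets it is measurable.

Let $k_0=\lfloor\epsilon M\rfloor$ and draw $M$ further scenarios. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [10]. Suppose some $y\in Y_M$ has $V(y)>\epsilon$. Then, with conditional probability at least $1/2$, the list of $2M$ scenarios has a pattern of size at least $k_0$ inside its second half.

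Permuting the list uniformly at random preserves its law. A given set $I$ lands in the second half with probability at most $2^{-|I|}$. The left-hand side of (2) is therefore at most the expectation of

$$2\sum_{\text{patterns }I:\ |I|\ge k_0}2^{-|I|}=\sum_{k\ge k_0}2^{-k}\,\#\{\text{patterns }I:k_0\le|I|\le k\}.$$

Proposition 1 now gives (2).

Finally, $u^n\le(2n)^n2^{u/2}$ for $u>0$, so $(\kappa k+1)^n\le(2\kappa n)^n2^{(k+1)/2}$. Summing the geometric series bounds (2) by $7(2\kappa n)^n2^{-\epsilon M/2}$. ∎

### 2.3 Guarantees for fleets

The next statement is standard polyhedral geometry. For its lossless part, see also [3].

**Proposition 2.** Under Assumption 1, $Y_\theta$ has the form (1) with $|\mathcal A|\le(qn^2)^n$. If $\rho_i\equiv1$, one can take $\mathcal A\subseteq\{0,\pm1\}^n$.

*Proof.* Along an edge of $X_i(\theta)$, there are $n-1$ linearly independent tight constraints. So the edge is parallel to some $e_t$, or to some $e_s-\rho_i^{\,t-s}e_t$ with $s<t$. There are at most $n+q\binom n2\le qn^2$ such directions.

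The linear hyperplanes orthogonal to these directions divide $\mathbb R^n$ into pointed cones. For $a$ in the interior of a cone, the maximizer of $a^Tx$ over $X_i(\theta)$ is unique, and hence constant on that interior. Thus the support function of $Y_\theta$, which is the sum of those of the $X_i(\theta)$, is linear on each cone. We may therefore let $\mathcal A$ consist of generators of the extreme rays of the cones.

Each ray lies on a line determined by $n-1$ of the hyperplanes, so $|\mathcal A|\le2(qn^2)^{n-1}\le(qn^2)^n$. If $\rho_i\equiv1$, such a line is defined by equations $a_t=0$ and $a_s=a_t$, and is spanned by some $\mathbf 1_S$. ∎

When all factors equal $\rho_1$, the change of variables $x^{(t)}\mapsto\rho_1^{\,n-t}x^{(t)}$ gives the lossless model. Theorem 1 and Proposition 2 thus yield the following.

**Theorem 2.** Under Assumption 1, $\mathbb P^M\{\mathbb V(Y_M)>\epsilon\}\le\beta$ in each of these cases:

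1. $q=1$ and $M\ge\frac2\epsilon\big(n\log(4n)+\log\frac7\beta\big)$;
2. $q$ is arbitrary and $M\ge\frac2\epsilon\big(n(n+1)\log(qn^2)+\log\frac7\beta\big)$.

The guarantee covers any profile selected from $Y_M$, whatever cost, algorithm or game produced it.

## 3. Lower bounds

### 3.1 Statement and reduction to shattering

**Theorem 3.** Let $\epsilon\le1/4$ and $\beta<1/2$. Then

$$M^*(\rho)\ge\frac{D+\ln(1/\beta)}{20\,\epsilon}\tag{3}$$

holds with:

1. $D=\frac1{168}\,n\log n$, for every fleet with $q=1$ and $N\ge\log^2n$;
2. $D=\lfloor n/2\rfloor\lfloor\log(q-1)\rfloor$, for every fleet with $q\ge3$;
3. $D=\lfloor\frac{n-2}4\rfloor^2\lfloor\log\frac N{2n}\rfloor$, for some $\rho\in[1-\delta,1]^N$, whenever $\delta\in(0,1)$, $n\ge6$ and $N\ge4n$.

Together with Theorem 2, this answers our question.

**Corollary 1.** Let $\epsilon\le1/4$ and $\beta<1/2$. With absolute implied constants,

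$$M^*(\mathbf 1)=\Theta\Big(\frac{n\log n+\log(1/\beta)}\epsilon\Big)\qquad(N\ge\log^2n),$$

and, for every $\delta\in(0,1)$,

$$\max_{\rho\in[1-\delta,1]^N}M^*(\rho)=\Theta\Big(\frac{n^2\log N+\log(1/\beta)}\epsilon\Big)\qquad(n\ge6,\ N\ge n^2).$$

For fixed $n,\epsilon,\beta$, the sample size is bounded over a family of fleets if and only if $q$ is bounded over that family.

Each construction below uses a finite set $\mathcal Y$ of *test profiles*. Unused vehicles receive the set $\{0\}$.

**Lemma 1.** Let $Y'$ be the aggregate set of some of the vehicles, let $c\in\mathbb R^n$, and let $W\subseteq[n]$. With one more vehicle, there is a scenario in which $y\in\mathcal Y$ is deliverable if and only if $y\ge c+y'$ on $W$ for some $y'\in Y'$.

*Proof.* Give the extra vehicle the bounds $[c_t,c_t+B]$ for $t\in W$ and $[-B,B]$ otherwise, with a redundant energy constraint. Since $\mathcal Y$ and $Y'$ are bounded, every large $B$ works. ∎

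**Lemma 2.** If $D\ge1$ scenarios are shattered, then (3) holds.

*Proof.* Choose one test profile for each pattern. Lemma 1 with $W=\emptyset$ gives a scenario $\theta_0$ under which all of them are deliverable.

Put mass $4\epsilon/D$ on each shattered scenario and the rest on $\theta_0$. If $M\le D/(16\epsilon)$, Markov's inequality shows that, with probability at least $1/2$, more than $D/2$ shattered scenarios are not drawn. The profile whose pattern is the undrawn set then lies in $Y_M$ and has $V>2\epsilon$. Hence $16\epsilon M^*>D$.

Alternatively, put mass $2\epsilon$ on one shattered scenario and the rest on $\theta_0$. That scenario is missed with probability $(1-2\epsilon)^M\ge e^{-4\epsilon M}$, and then $\mathbb V(Y_M)\ge2\epsilon$. Hence $4\epsilon M^*\ge\ln(1/\beta)$. Adding the two inequalities gives (3). ∎

Negative charging bounds appear below only for convenience. Translating each vehicle by a fixed vector removes them. Also, slightly enlarging the box in Lemma 1 preserves all test patterns and gives the sets $Y_\theta$ a common interior point. The lower bounds therefore persist under the non-empty interior condition of [1], imposed on $Y_M$.

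### 3.2 Fleets with a common retention factor

We may assume $\rho_i\equiv1$. We first describe a family of constraints that a small fleet can impose.

**Lemma 3.** Let $A_0,\dots,A_k$ be disjoint non-empty sets of slots. Let $Q$ be a multilinear polynomial of degree at most two whose degree-two coefficients are non-negative. With $\binom{k+2}2+1$ vehicles, there is a scenario in which $y\in\mathcal Y$ is deliverable if and only if

$$y(A_0)+\sum_{j=1}^kz_j\,y(A_j)\ge Q(z)\quad\text{for all }z\in\{0,1\}^k.\tag{4}$$

*Proof.* Introduce $z_0\in\{0,1\}$ and set

$$\widetilde Q=Q(z)-(1-z_0)\Big(Q(0)+B\sum_{j\ge1}z_j\Big).$$

For large $B$, condition (4) is equivalent on $\mathcal Y$ to $\sum_{j\ge0}z_jy(A_j)\ge\widetilde Q$ for all $(z_0,z)$, because the inequalities with $z_0=0$ hold automatically.

The polynomial $\widetilde Q$ has no constant term and has non-negative degree-two coefficients. For large $B'$, the shifted profiles $\hat y=y+B'\mathbf 1$ are non-negative, and the condition becomes

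$$\sum_{j\ge0}z_j\,\hat y(A_j)\ge\sum_{0\le j\le j'\le k}J_{jj'}z_jz_{j'}\quad\text{for all }(z_0,z),\tag{5}$$

with all $J_{jj'}\ge0$.

For each pair $j\le j'$, take a vehicle with bounds $0\le x\le J_{jj'}\mathbf 1_{A_j\cup A_{j'}}$ and demand $E=J_{jj'}$. By the supply–demand theorem [11], $\hat y$ dominates an aggregate of these vehicles exactly when no group of them demands more than $\hat y$ supplies on the union of their slot sets. This is (5). Apply Lemma 1 with $W=[n]$ and $c=-B'\mathbf 1$. ∎

The next proof has two steps. The first builds a parametric cut problem with exponentially many optimal solutions, a phenomenon due to Carstensen [12]. The second superposes many copies of it, using the triangular designs of coin weighing [13] in their Fourier form [14].

*Proof of Theorem 3.1.* If $n<192$, use one vehicle with the box $[e_t,\mathbf 1]$ and $E=0$ in scenario $t$. These $n\ge\frac1{168}n\log n$ scenarios are shattered by $\{0,1\}^n$. Now let $n\ge192$, $m=\lfloor\log(n/3)\rfloor$ and $r=\lfloor m/6\rfloor\ge1$.

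*Step 1: storing $r$ bits in two numbers.* For $u,v\in\{\pm1\}^r$ define

$$H(\xi;u,v)=\sum_{i=1}^r8^{i-1}\Big[u_i\Big(\xi-\sum_{j>i}3^jv_j\Big)+v_i\Big(\xi-\sum_{j>i}3^ju_j\Big)\Big].$$

For $b\in\{\pm1\}^r$, let $\xi_b=\sum_j3^jb_j$ and $h_b=H(\xi_b;b,b)$. We claim that $(b,b)$ is the unique maximizer of $H(\xi_b;\cdot,\cdot)$.

Let $(u,v)\ne(b,b)$, and let $k$ be the largest index at which they differ. The terms with $i>k$ agree. The sum $\sum_{j\le i}3^jb_j$ has sign $b_i$ and modulus greater than $3^i/2$. So at $(b,b)$ all terms are positive, and the $k$-th exceeds $8^{k-1}3^k$.

At $(u,v)$ the $k$-th term is at most $0$. For $i<k$, both parentheses have modulus at most $2\sum_{j\le k}3^j<3\cdot3^k$. These terms therefore total at most $6\cdot3^k\sum_{i<k}8^{i-1}<8^{k-1}3^k$, which proves the claim.

Since $H(\xi_b;\cdot,\cdot)$ is integer valued, it follows that

$$\max_{u,v}\big(H(\xi_b;u,v)+u_k/2\big)=h_b+b_k/2\qquad(k\in[r]).\tag{6}$$

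Substituting $u_i=2z_i^+-1$ and $v_i=1-2z_i^-$ gives

$$H(\xi;u,v)+u_k/2=2\xi\sum_i8^{i-1}(z_i^+-z_i^-)+Q_k(z).$$

Here $Q_k$ satisfies the hypothesis of Lemma 3, because $-u_iv_j=(2z_i^+-1)(2z_j^--1)$.

*Step 2: superposition.* Identify $3\cdot2^m$ of the slots with three copies $\Omega^+,\Omega^-,\Omega^0$ of $\{\pm1\}^m$. Let $\mathcal T=\{T\subseteq[m]:|T|\ge m/2\}$, and give each $T\in\mathcal T$ its own slot $o_T\in\Omega^0$. Write $\chi_T(\omega)=\prod_{j\in T}\omega_j$.

For $T\in\mathcal T$ we have $\sum_{i\le r}8^{i-1}<2^{|T|-1}$. So we can choose disjoint sets $B_{T,1},\dots,B_{T,r}\subseteq\{\pm1\}^T$, with $|B_{T,i}|=8^{i-1}$, on which $\chi_T=1$. Let $A_{T,i}=\{\omega:\omega|_T\in B_{T,i}\}$, with copies $A^\pm_{T,i}\subseteq\Omega^\pm$. The sum of $\chi_U$ over $A_{T,i}$ is zero unless $U\subseteq T$, and equals $8^{i-1}2^{m-|T|}$ for $U=T$.

Let $K$ be large. For every choice of vectors $b^T\in\{\pm1\}^r$, $T\in\mathcal T$, put

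$$F=\sum_{U\in\mathcal T}K^{|U|}\,2^{|U|-m+1}\,\xi_{b^U}\,\chi_U.$$

The corresponding test profile $y$ equals $-F$ on $\Omega^+$, $F$ on $\Omega^-$, $K^{|T|}h_{b^T}$ at $o_T$, and zero elsewhere. Then

$$K^{-|T|}\,y(A^\pm_{T,i})=\mp2\cdot8^{i-1}\xi_{b^T}+O(1/K).$$

Define scenario $(T,k)$ by Lemma 3, with $A_0=\{o_T\}$, the sets $A^\pm_{T,i}$, and the polynomial $K^{|T|}Q_k$. Condition (4) reads

$$h_{b^T}\ge H(\xi_{b^T};u,v)+u_k/2+O(1/K)\quad\text{for all }u,v.$$

By (6), for large $K$ this fails exactly when $b^T_k=1$. The $r|\mathcal T|$ scenarios are thus shattered.

We have $|\mathcal T|\ge2^{m-1}>n/12$ and $\log n<m+3\le14r$, so $r|\mathcal T|\ge\frac1{168}n\log n$. Each scenario uses $\binom{2r+2}2+1\le7r^2\le\log^2n$ vehicles. Lemma 2 completes the proof. ∎

### 3.3 Fleets with different retention factors

Vehicles with different factors trade energy between two slots at different rates. Together they produce a convex trade-off curve.

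**Lemma 4.** Let $s<t$, and let $\varphi$ be convex and piecewise linear on a compact interval. Suppose each piece is assigned its own vehicle $i$ and has slope $-\rho_i^{\,t-s}$. These vehicles can be given constraints such that, up to a translation, their aggregate set contains every point $pe_s+\varphi(p)e_t$, and each of its elements dominates one of these points.

*Proof.* For a piece of length $w_i$, impose $0\le x_i^{(s)}\le w_i$ and $-w_i\le x_i^{(t)}\le0$, with zero in the other slots and $E_i=0$. The energy constraint is then $x_i^{(t)}\ge-\rho_i^{\,t-s}x_i^{(s)}$. For a given total in slot $s$, the total in slot $t$ is minimized by filling the vehicles in order of increasing slope. This traces the graph of $\varphi$ from its left endpoint. ∎

For $L=2^\ell$, fix sets $J_1,\dots,J_\ell\subseteq[L]$ such that $j\mapsto\{k:j\in J_k\}$ is a bijection onto the subsets of $[\ell]$.

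*Proof of Theorem 3.2.* Let $\ell=\lfloor\log(q-1)\rfloor$. Take vehicles with distinct factors $\rho_1,\dots,\rho_L$, and one more for Lemma 1. For $0<\gamma<\min_{j\ne j'}(\rho_j-\rho_{j'})^2/2$, the function

$$\varphi_k(p)=\max_{j\in[L]}\big(-\rho_jp-\rho_j^2/2+\gamma\,1[j\in J_k]\big),\qquad p\in[-2,0],$$

is decreasing and satisfies $\varphi_k(-\rho_j)=\rho_j^2/2+\gamma\,1[j\in J_k]$.

For $f\le\lfloor n/2\rfloor$, define scenario $(f,k)$ by Lemmas 4 and 1, using $\varphi_k$ and $W=\{2f-1,2f\}$. For each choice of indices $j_f\in[L]$, take the test profile with entries $(-\rho_{j_f},\rho_{j_f}^2/2)$ on the $f$-th pair of slots. It fails in scenario $(f,k)$ exactly when $j_f\in J_k$. The scenarios are shattered, and Lemma 2 applies. ∎

To gain another factor $n$, we route the trade through intermediate slots, so that a single pair of slots stores order $n$ indices. The same intermediate slots serve every pair. Large planar sections of Minkowski sums were constructed in [17]. The network below has the shape of the counting gadget of Disser and Skutella [16], which follows Zadeh [15]. We equip it with conjugate pairs of costs.

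*Proof of Theorem 3.3.* Let $m=\lfloor(n-2)/4\rfloor$, $\ell=\lfloor\log\frac N{2n}\rfloor$ and $L=2^\ell$.

*Step 1: costs.* For $i\in[m]$, let $g_i=(16L)^i$ and $K_i=[0,(L+1)g_i]$. Define

$$\phi_i(u)=\max_{j=0,\dots,L+1}\big(jg_iu-j^2g_i^2/2\big).$$

Its convex conjugate $\psi_i$ is the piecewise linear interpolant of $v^2/2$ at the multiples of $g_i$ in $K_i$. Let $\phi_i^k$ be obtained from $\phi_i$ by adding $1$ to the pieces with $j\in J_k$. On $K_i$, the functions $\phi_i$ and $\phi_i^k$ have the same $L+2$ slopes, and $\psi_i$ has $L+1$ slopes. All are non-negative.

The Fenchel–Young inequality gives $\phi_i(u)+\psi_i(v)\ge uv$. Call $(u,v)$ *tight* if equality holds, that is, if $v\in\partial\phi_i(u)$. Since $\partial\phi_i$ is monotone, at most one tight pair has a given sum $u+v$.

If $j\in[L]$ and $|u-jg_i|\le g_i/4$, piece $j$ exceeds every other piece at $u$ by at least $g_i^2/4>1$. In that case

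$$(u,jg_i)\text{ is tight},\qquad\phi_i^k(u)=\phi_i(u)+1[j\in J_k].\tag{7}$$

*Step 2: a network.* The nodes are $\mathrm{in},a_m,\dots,a_0,b_0,\dots,b_m,\mathrm{out}$. Level $h\in[m]$ has four arcs, each carrying a flow in $K_h$:

- $a_h\to a_{h-1}$ and $b_{h-1}\to b_h$, with cost $\phi_h$;
- $a_h\to b_{h-1}$ and $a_{h-1}\to b_h$, with cost $\psi_h$.

The terminal arcs $\mathrm{in}\to a_m$ and $b_m\to\mathrm{out}$ have zero cost and carry flows in $[0,5Lg_m]$. In *variant* $(i,k)$ of the network, $\phi_i$ is replaced by $\phi_i^k$.

Given $\mathbf j\in[L]^m$, let $\xi_h=\sum_{h'\le h}j_{h'}g_{h'}$ and $\xi=\xi(\mathbf j)=\xi_m$. The *standard flow* puts $\xi_h+\xi_{h-1}$ on both $\phi$-arcs of level $h$, and $\xi_h-\xi_{h-1}=j_hg_h$ on both $\psi$-arcs. It has value $2\xi$. Since $0\le2\xi_{h-1}\le g_h/4$, it lies strictly inside all the intervals, and (7) applies at each level. Its cost in variant $(i,k)$ is therefore

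$$2\sum_h(\xi_h^2-\xi_{h-1}^2)+2\cdot1[j_i\in J_k]=2\xi^2+2\cdot1[j_i\in J_k].$$

Now consider any flow of value $2\xi$. Let $u_h$ and $v_h$ be its averages over the $\phi$-arcs and the $\psi$-arcs of level $h$. Put $w_h=(u_h+v_h)/2$ and $w_0=0$, so that $w_m=\xi$. Conservation at $a_{h-1}$ and $b_{h-1}$ gives $u_h-v_h=2w_{h-1}$. Hence $u_hv_h=w_h^2-w_{h-1}^2$. By convexity and Fenchel–Young, the cost in variant $(i,k)$ is at least

$$2\sum_h\big(\phi_h(u_h)+\psi_h(v_h)\big)+2(\phi_i^k-\phi_i)(u_i)\ \ge\ 2\xi^2.$$

If the cost equals $2\xi^2$, then all pairs $(u_h,v_h)$ are tight and $\phi_i^k(u_i)=\phi_i(u_i)$. Starting from $w_m=\xi$, uniqueness of tight pairs shows by downward induction that they are the pairs of the standard flow. Then (7) gives $j_i\notin J_k$.

The minimum cost is attained, and there are finitely many choices of $(\mathbf j,i,k)$. So there is $\gamma>0$ such that

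$$j_i\in J_k\ \Longrightarrow\ \text{every flow of value }2\xi\text{ costs more than }2\xi^2+\gamma\text{ in variant }(i,k).\tag{8}$$

*Step 3: the fleet.* Label the first $4m+2$ slots, in time order,

$$\mathrm{in}_1,\dots,\mathrm{in}_m,\ a_m,\dots,a_0,\ b_0,\dots,b_m,\ \mathrm{out}_1,\dots,\mathrm{out}_m.$$

Every arc points forward in time. Let $\tau>0$ be small. For each arc $s\to t$ and each slope $\lambda$ of its cost, introduce a vehicle with

$$\rho=(1-\tau\lambda)^{1/(t-s)}\in[1-\delta,1].$$

The slopes do not depend on the variant, and the two terminal arcs need only $\rho=1$. One fleet thus serves all variants and all terminal pairs. Including the vehicle of Lemma 1, it has $m(4L+6)+3\le2nL\le N$ members.

For each $(\mathbf j^1,\dots,\mathbf j^m)\in([L]^m)^m$, define a test profile by

$$y_{\mathrm{in}_f}=2\xi(\mathbf j^f),\qquad y_{\mathrm{out}_f}=-2\xi(\mathbf j^f)+\tau\big(2\xi(\mathbf j^f)^2+\gamma\big)\qquad(f\in[m]),$$

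with zero in all other slots.

Scenario $(f,i,k)$ uses variant $(i,k)$ with terminals $\mathrm{in}_f$ and $\mathrm{out}_f$. Let $W$ be its node set and $c_{st}$ its arc costs. Apply Lemma 4 on each arc with $\varphi(p)=-p+\tau c_{st}(p)$, and then Lemma 1 on $W$, choosing $c$ to undo the translations. A test profile is then deliverable exactly when there are values $p_{st}$ in the arc intervals such that

$$R(p):=y|_W-\sum_{s\to t}p_{st}(e_s-e_t)-\tau\sum_{s\to t}c_{st}(p_{st})\,e_t\ \ge0.$$

Write $\xi=\xi(\mathbf j^f)$. The entries of $R(p)$ sum to $\tau\big(2\xi^2+\gamma-\sum c_{st}(p_{st})\big)$.

Suppose $j^f_i\notin J_k$, and let $p$ be the standard flow. Then $R(p)=\tau z$, where $z$ does not depend on $\tau$ and $z(W)=\gamma$. The network is connected, so there are real numbers $p'_{st}$ with

$$\sum_{s\to t}p'_{st}(e_s-e_t)=z-\frac\gamma{|W|}\mathbf 1_W.$$

For small $\tau$, the values $p+\tau p'$ lie in the arc intervals, and

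$$R(p+\tau p')=\frac{\tau\gamma}{|W|}\mathbf 1_W+O(\tau^2)\ge0.$$

So the profile is deliverable.

Suppose instead that $j_i^f\in J_k$, and that the profile is deliverable along a sequence $\tau\to0$. Let $p$ be a limit point of the corresponding arc values. Summing the entries of $R$ shows that $p$ costs at most $2\xi^2+\gamma$. Moreover,

$$\sum_{s\to t}p_{st}(e_s-e_t)\le2\xi\,(e_{\mathrm{in}_f}-e_{\mathrm{out}_f}).$$

The entries on both sides sum to zero, so equality holds. Thus $p$ is a flow of value $2\xi$, contradicting (8).

There are finitely many profiles and scenarios, so one small $\tau$ works for all. A test profile then fails in scenario $(f,i,k)$ exactly when $j_i^f\in J_k$. These $m^2\ell$ scenarios are shattered, and Lemma 2 completes the proof. ∎

## 4. Numerical illustration

We evaluate the bounds for a lossless fleet with $n=12$, $M=10^4$ and $\beta=10^{-6}$, values used in [1]. With $\kappa=2$, the term $k=116$ of (2) is below $3.1\cdot10^{-7}$, and each later term is less than $0.56$ times its predecessor. Hence

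$$\mathbb P^M\{\mathbb V(Y_M)>0.0116\}\le10^{-6}$$

for every fleet size and every distribution. The aggregate set is described by $2^{12}-1+12=4107$ inequalities, so the bound of [4] gives a level above $0.41$ from the same data.

The freedom to redistribute the profile is essential. Take $N=2000$ vehicles with bounds $[0,2]$ and $E_i=0$. Let each scenario raise to $1$ the lower bound of one uniformly chosen vehicle–slot pair. At least $14000$ of the $24000$ pairs are absent from the sample. The schedule equal to $0$ on those pairs and $1$ elsewhere satisfies every sampled constraint, yet it violates a new one with probability greater than $1/2$.

## 5. Concluding remarks

For a convex optimizer, dependence on the aggregate alone gives agent-independent guarantees. For the entire feasible set, the number of distinct retention factors also matters. A common factor gives complexity $n\log n$, while arbitrarily small differences can raise it to $n^2\log N$.

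The lower bounds are worst-case statements. They use charging windows that need not be contiguous, and the $n^2\log N$ bound uses specially chosen factors. We have not determined the dependence on $n$ for contiguous windows, for randomly drawn factors, or for fleets with only two battery types.

## References

[1] G. Pantazis, F. Fele, K. Margellos, On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty, arXiv:2009.02706.

[2] M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* 19 (2008).

[3] K. Mukhi, G. Loho, A. Abate, Exact characterization of aggregate flexibility via generalized polymatroids, arXiv:2503.23458.

[4] R. P. Liu, On feasibility of sample average approximation solutions, arXiv:1904.00137.

[5] H. Lam, F. Li, General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension, arXiv:2103.01324.

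[6] R. Chen, J. Luedtke, On sample average approximation for two-stage stochastic programs without relatively complete recourse, arXiv:1912.13078.

[7] D. Haussler, E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[8] T. M. Chan, E. Grant, J. Könemann, M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *Proc. SODA* (2012).

[9] L. Zhang, G. Naitzat, L.-H. Lim, Tropical geometry of deep neural networks, *Proc. ICML* (2018).

[10] R. Kaas, J. M. Buhrman, Mean, median and mode in binomial distributions, *Statist. Neerlandica* 34 (1980).

[11] D. Gale, A theorem on flows in networks, *Pacific J. Math.* 7 (1957).

[12] P. J. Carstensen, Complexity of some parametric integer and network programming problems, *Math. Programming* 26 (1983).

[13] B. Lindström, On a combinatorial problem in number theory, *Canad. Math. Bull.* 8 (1965).

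[14] N. H. Bshouty, Optimal algorithms for the coin weighing problem with a spring scale, *Proc. COLT* (2009).

[15] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Programming* 5 (1973).

[16] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *ACM Trans. Algorithms* 15 (2019).

[17] T. Rörig, N. Witte, G. M. Ziegler, Zonotopes with large 2D-cuts, *Discrete Comput. Geom.* 42 (2009).
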